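\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\title{How many points of a Brownian convex hull lie on its circumsphere?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We count the points at which the convex hull of Brownian motion in $\R^n$ touches its circumsphere. At the time when the circumradius reaches $1$, we find the exact law of this number for every $n\geq2$, in terms of a one-dimensional recursion. At that time, the diameter equals twice the circumradius with probability exactly $1/n$. At a fixed time, we show that the number of contact points minus one is within $O(n^{-1/2})$ in total variation of the number of cycles of a uniform permutation of $2n$ letters. An exact identity links the mean number of contact points to the inverse circumradius process. It gives expansions for the means of the circumradius and its inverse process as $n\to\infty$, both with logarithmic second terms. The recursion comes from a flow of M\"obius transformations that removes one contact point.
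\end{abstract}

\noindent\textbf{Keywords:} Brownian motion, convex hull, circumradius, contact points, inverse process, random permutation.

\smallskip
\noindent\textbf{AMS MSC 2020:} Primary 60D05, 60J65; Secondary 52A22, 60F05.

\section{Introduction}

Fix a dimension $n\geq2$, and let $\W=\{\W_t:t\geq0\}$ be a standard Brownian motion in $\R^n$ issued from the origin. Its convex hull at time $t$ is
\[
\mathcal{H}_t:=\conv\{\W_s:0\leq s\leq t\}.
\]
We write $D_t$ for the diameter of $\mathcal{H}_t$, and $c_t$ and $R_t$ for the center and radius of its \emph{circumball}, the smallest closed ball containing it. The \emph{inverse circumradius process} is
\[
\Theta^R_y:=\inf\{t\geq0:R_t>y\},\quad y\geq0,
\]
and we abbreviate $\Theta^R_1$ to $\Theta$. Brownian scaling gives $\Theta^R_y\stackrel{d}{=}y^2\Theta$ and $\Theta\stackrel{d}{=}R_1^{-2}$; see \cite[Proposition 1]{PS}.

The subject of this paper is the number $N_t$ of \emph{contact points}, that is, points of $\mathcal{H}_t$ on the boundary of the circumball. These are the points that hold the ball in place. Both at a fixed time and at time $\Theta$, there are almost surely between $2$ and $n+1$ of them, and there are two exactly when $D=2R$; see Lemma \ref{lem:structure}.

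The size of $\mathcal{H}_t$ has received much attention. Its mean intrinsic volumes are known in every dimension \cite{Eldan,KZ}, as is the probability that it contains a given point \cite{Kabluchko}. For the diameter, circumradius and inradius in the plane, bounds are given in \cite{MX,CPS,KPS}, and inverse processes were introduced in \cite{CPS}. In arbitrary dimension, Panzo and Socher \cite{PS} proved that
\begin{equation}\label{eq:PS}
\frac{\sqrt n}{2}\leq\E[R_1]\leq\sqrt{n\log2},\qquad \frac{1}{n\log2}\leq\E[\Theta]\leq\frac4n.
\end{equation}
One side of each estimate comes from the inequality $D\leq2R$, applied to the hull. The other side uses the equality $D=2R$ for a box around the hull. This leads us to ask how often equality holds for the hull itself and, more generally, how many contact points there are.

For samples of independent points, the analysis of the circumball through its contact points goes back to Daniels \cite{Daniels}; see \cite{Henze,HK} for recent work on that model. We know of no earlier study of their number for Brownian motion.

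We determine the law of $N_\Theta$ in every dimension, and the asymptotic laws of $N_\Theta$ and $N_1$ as $n\to\infty$. Although there is room for $n+1$ contact points, the typical number is $\log n$. Our results also show that the two bounds in \eqref{eq:PS} that come from $D\leq2R$ are asymptotically sharp, and that the number of contact points governs their errors. Two ingredients are borrowed. We sample the path at Poisson times, as Eldan does in \cite{Eldan}, and we describe circumballs by the spherical Blaschke--Petkantschin formula, as is done for Poisson--Delaunay mosaics in \cite{ENR}.

\section{Main results}

Our exact formulas involve functions $f_1,\dots,f_n$ on $[0,1]$, which depend on $n$. They are defined by $f_1\equiv1$ and
\begin{equation}\label{eq:recursion}
f_{k+1}(x)=\frac{n-k}{2}\int_0^x\frac{s^{k/2-1}}{(1-s)^{n/2}}\int_s^1\frac{(1-t)^{n/2-1}}{t^{k/2}}\,f_k(t)\,dt\,ds.
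\end{equation}
The first two theorems are proved in Sections \ref{sec:law} and \ref{sec:flow}.

\begin{theorem}\label{thm:exact}
For any dimension $n\geq2$ and $1\leq k\leq n$,
\[
\P(N_\Theta=k+1)=\frac1n\int_0^1f_k(x)\,dx,\qquad
\E\left[R_1^{-2};N_1=k+1\right]=\frac{2}{n^2}f_k(1).
\]
\end{theorem}

Differentiation shows that $f_2(x)=2\log(1+\sqrt x)$ when $n=2$, and that $f_2(\cos^2\theta)=2\theta\cot\theta$ when $n=3$. This gives the following values.

\begin{corollary}\label{cor:values}
For any dimension $n\geq2$,
\[
\P(D_\Theta=2R_\Theta)=\P(N_\Theta=2)=\frac1n.
\]
In the plane, two and three contact points are equally likely at time $\Theta$. In $\R^3$, the probabilities of two, three and four contact points at time $\Theta$ are
\[
\frac13,\qquad\frac{\pi^2}{12}-\frac13,\qquad1-\frac{\pi^2}{12}.
\]
\end{corollary}

\begin{theorem}\label{thm:identity}
For any dimension $n\geq2$,
\[
\E[N_\Theta]=n+\frac12-\frac{n(n-2)}{4}\,\E[\Theta].
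\]
\end{theorem}

\begin{remark}
Summing the second formula of Theorem \ref{thm:exact} gives $\E[\Theta]=\frac12+\log2$ when $n=2$. Corollary \ref{cor:values} and Theorem \ref{thm:identity} give $\E[\Theta]=(\pi^2-2)/9$ when $n=3$. Note that our exact formula at a fixed time carries the weight $R_1^{-2}$. We remove this weight only asymptotically.
\end{remark}

The remaining two theorems concern high dimensions and are proved in Section \ref{sec:high}. Let $I_2,I_3,\dots$ be independent Bernoulli variables with $\P(I_j=1)=1/j$. Recall that $1+I_2+\dots+I_m$ is distributed as the number of cycles of a uniform permutation of $m$ letters. We write $d_{\mathrm{TV}}$ for the total variation distance between laws and $\gamma$ for Euler's constant.

\begin{theorem}\label{thm:cycles}
As $n\to\infty$,
\[
d_{\mathrm{TV}}\Big(N_1,\,2+\sum_{j=2}^{2n}I_j\Big)=O\Big(\frac1{\sqrt n}\Big),\qquad
d_{\mathrm{TV}}\Big(N_\Theta,\,2+\sum_{j=3}^{2n}I_j\Big)=O\Big(\frac{\log^2n}{n}\Big).
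\]
Moreover, $\E[N_1]=\log(2n)+\gamma+1+o(1)$ and $\P(D_1=2R_1)\sim1/(2n)$.
\end{theorem}

Lindeberg's theorem turns this into a central limit theorem.

\begin{corollary}
For either $T=1$ or $T=\Theta$, the law of $(N_T-\log n)/\sqrt{\log n}$ converges to the standard normal law as $n\to\infty$.
\end{corollary}

\begin{theorem}\label{thm:expansions}
As $n\to\infty$,
\begin{align*}
\E[\Theta]&=\frac4n-\frac{4\,(\log(2n)+\gamma-2)}{n^2}+O\Big(\frac{\log^3n}{n^3}\Big),\\
\E[R_1]&=\frac{\sqrt n}{2}+\frac{\log(2n)+\gamma-\frac12+o(1)}{4\sqrt n}.
\end{align*}
\end{theorem}

\begin{remark}
Here is a heuristic reason for the appearance of cycles; it plays no part in the proofs. Disjoint increments of $\W$ are nearly orthogonal, so by Thales' theorem the whole path stays near the sphere with diameter $[\boldsymbol{0},\W_1]$. The deviation $n^{-1/2}\langle\W_t,\W_t-\W_1\rangle$ is nearly a Brownian bridge. The contact times should be the vertices of its concave majorant, resolved down to times of order $1/n$. The number of faces of the concave majorant of a random walk has the cycle distribution by a theorem of Sparre Andersen \cite{SA}.
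\end{remark}

\section{Preliminaries}

Let $\B$ be the open unit ball of $\R^n$, let $\sigma$ be surface measure on the unit sphere $\Sp$, and put $\omega_n=\sigma(\Sp)$. The Poisson kernel of $\B$ and its inward normal derivative are
\[
P(z,v)=\frac{1-|z|^2}{\omega_n|z-v|^n},\qquad Q(u,v)=\frac{2}{\omega_n|u-v|^n},\qquad z\in\B,\ u,v\in\Sp.
\]
Averaging over $v$ shows that $\int_\B P(z,v)\,dz=1/n$. Until Section \ref{sec:high}, constants $C$ may depend on $n$.

We use some standard facts about a compact set $\mathcal{A}\subset\R^n$. A ball containing $\mathcal{A}$ is its circumball if and only if its center lies in the convex hull of the points of $\mathcal{A}$ on its boundary. The circumball is continuous in $\mathcal{A}$ for the Hausdorff metric. Its radius satisfies
\begin{equation}\label{eq:variance}
R(\mathcal{A})^2=\max_m\Big\{\int|x|^2\,m(dx)-\Big|\int x\,m(dx)\Big|^2\Big\},
\end{equation}
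where $m$ runs over the probability measures on $\mathcal{A}$. The maximizers are the measures carried by the contact points whose barycenter is the circumcenter.

For $1\leq k\leq n$, let $\U_k$ be the set of affinely independent tuples $u=(u_0,\dots,u_k)$ of points of $\Sp$ such that $\sum_i\mu_iu_i=0$ for some \emph{weights} $\mu_i=\mu_i(u)>0$ with $\sum_i\mu_i=1$. The weights are unique. The substitution $y_i=r(u_i-u_{i-1})$, $1\leq i\leq k$, identifies $(0,\infty)\times\U_k$ with an open cone in $(\R^n)^k$. By scale invariance, there is a measure $\nu_k$ on $\U_k$ such that
\begin{equation}\label{eq:nu}
\prod_{i=1}^k\frac{2\,dy_i}{\omega_n|y_i|^n}=\frac{dr}{r}\,\nu_k(du).
\end{equation}
For instance, $\nu_1$ has mass $2$, and $u_1=-u_0$ and $\mu_1=1/2$ on $\U_1$.

Now let $k\geq2$. Write $k+1$ generic points of $\R^n$ as $x_i=c+ru_i$, where the $u_i$ are unit vectors in a $k$-dimensional linear subspace $L$. The affine and spherical Blaschke--Petkantschin formulas \cite[Theorems 7.2.7 and 7.3.1]{SW} combine to give
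\[
dx_0\cdots dx_k=C_{n,k}\,r^{nk-1}\vol(u)^{n-k+1}\,dc\,dr\,dL\prod_{i=0}^k\sigma_L(du_i).
\]
Here $\vol(u)$ is the $k$-dimensional volume of the simplex, $dL$ is the invariant measure, and $\sigma_L$ is surface measure on $\Sp\cap L$. Hence on $\U_k$ we have
\begin{equation}\label{eq:BP}
\nu_k(du)=C'_{n,k}\,\frac{\vol(u)^{n-k+1}}{\prod_{i=1}^k|u_i-u_{i-1}|^n}\,dL\prod_{i=0}^k\sigma_L(du_i).
\end{equation}

Contact points of $\mathcal{H}_T$ are extreme points, so they lie on the path. We call $s\in[0,T]$ a \emph{contact time} if $|\W_s-c_T|=R_T$.

\begin{lemma}\label{lem:structure}
Let $T$ be a positive constant or $T=\Theta$. Almost surely, the contact times form a finite set $t_0<\dots<t_k$ with $1\leq k\leq n$, and
\[
U_T:=\big((\W_{t_i}-c_T)/R_T\big)_{0\leq i\leq k}\in\U_k.
\]
If $T=\Theta$, then $t_k=\Theta$. In both cases, $D_T=2R_T$ if and only if $N_T=2$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:structure}]
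By Carath\'eodory's theorem, some contact times $t_0<\dots<t_k$ give an element of $\U_k$. Scaling shows that $\Theta^R_{1-}\stackrel{d}{=}\Theta$, so almost surely $R_t<1$ for all $t<\Theta$. This forces $t_k=\Theta$ when $T=\Theta$.

To exclude further contact times, consider intervals $J=(a,b)\cap[0,\infty)$ with $a,b$ rational. Let $\mathcal{B}_J$ be the circumball of $\W([0,T_J]\setminus J)$. Here $T_J=T$ if $T$ is constant, and otherwise $T_J$ is the first time that this circumball has radius $1$. Condition on the differences $\W_s-\W_{s'}$ with $s,s'\notin J$. The path on $J$ is then a Brownian bridge, or a time-reversed Brownian motion if $0\in J$, and the position of $\mathcal{B}_J$ relative to $\W_b$ is fixed. The maximum of a Bessel process over a compact subinterval of $(0,\infty)$ has no atoms. So, almost surely, the path does not touch $\partial\mathcal{B}_J$ at an interior time of $J$ while remaining in $\mathcal{B}_J$ at all nearby times. Nor does it lie on $\partial\mathcal{B}_J$ at time $0$ if $0\in J$, or at a constant time $T\in J$.

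Suppose that $s$ is a further contact time, and choose $J$ containing $s$ but no $t_i$. Then $\mathcal{B}_J$ is the circumball of $\mathcal{H}_T$, which contradicts the previous paragraph. Finally, $D_T=2R_T$ means that $c_T$ is the midpoint of two contact points. Since the weights are unique and positive, this is equivalent to $k=1$.
\end{proof}

Let $p^\Lambda_t(x,y)$ be the transition density of Brownian motion killed at rate $\Lambda$ while outside $\B$, and let $G^\Lambda=\int_0^\infty p^\Lambda_t\,dt$. Both kernels are symmetric.

\begin{lemma}\label{lem:killing}
Let $u,v\in\Sp$ be distinct. For $\Lambda\geq1$, we have $\Lambda G^\Lambda(u,v)\leq CQ(u,v)$ and $\int\sqrt\Lambda\,G^\Lambda(z,u)\,dz\leq C$. As $\Lambda\to\infty$,
\[
\Lambda G^\Lambda(u,v)\to Q(u,v),\qquad\sqrt\Lambda\,G^\Lambda(\cdot,u)\to\sqrt2\,P(\cdot,u)\mathbf{1}_\B\ \text{ in }L^1(\R^n).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:killing}]
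We first show that
\begin{equation}\label{eq:heat}
\sqrt\Lambda\,p^\Lambda_t(z,u)\leq Ct^{-(n+1)/2}e^{-|z-u|^2/4t},\quad z\in\R^n.
\end{equation}
Killing only beyond the tangent hyperplane at $u$ increases the density. It therefore suffices to treat a linear Brownian motion started at $0$ and killed at rate $\Lambda$ on a half-line with endpoint $0$. Without killing, the joint density of its last zero $s$ before $t$ and its position $x$ at time $t$ is
\[
\frac{1}{\sqrt{2\pi s}}\cdot\frac{|x|\,e^{-x^2/2(t-s)}}{\sqrt{2\pi(t-s)^3}}.
\]
A bridge of duration $s$ spends a uniformly distributed time in the half-line, so killing multiplies this density by at most $\min\{1,1/\Lambda s\}$. For $s>t/2$, we bound this multiplier by $(\Lambda t/2)^{-1/2}$, and what remains integrates to at most the Gaussian density. For $s\leq t/2$, the second factor of the density is at most $Ct^{-1}e^{-x^2/4t}$, while $\int_0^\infty s^{-1/2}\min\{1,1/\Lambda s\}\,ds=4/\sqrt\Lambda$. This proves \eqref{eq:heat}.

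The semigroup property now gives
\begin{equation}\label{eq:heat2}
\Lambda p^\Lambda_t(u,v)\leq Ct^{-1-n/2}e^{-|u-v|^2/4t}.
\end{equation}
Integrating in $t$ yields $\Lambda G^\Lambda(u,v)\leq CQ(u,v)$ and $\sqrt\Lambda\,G^\Lambda(z,u)\leq C|z-u|^{1-n}$. We also have
\begin{equation}\label{eq:outside}
\int_{\R^n\setminus\B}G^\Lambda(z,u)\,dz\leq1/\Lambda,
\end{equation}
because $\Lambda$ times this integral is the probability of being killed. The two bounds of the lemma follow.

The radial function $z\mapsto\int G^\Lambda(z,v)\,\sigma(dv)$ is constant on $\B$. Outside $\B$, it is a multiple of $|z|^{1-n/2}K_{n/2-1}(\alpha|z|)$, where $\alpha=\sqrt{2\Lambda}$ and $K$ is the modified Bessel function. Its radial derivative jumps by $-2$ across $\Sp$. Hence its value on $\Sp$ is
\[
\frac{2K_{n/2-1}(\alpha)}{\alpha K_{n/2}(\alpha)}\sim\sqrt{2/\Lambda}.
\]
Together with \eqref{eq:heat2}, this shows that $\sqrt\Lambda\,p^\Lambda_s(v,u)\,ds\,\sigma(dv)$ converges weakly to an atom of mass $\sqrt2$ at $(0,u)$.

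For $z\in\B$, let $h_t(z,v)$ be the joint density of the time and place of exit from $\B$, with $h_t=0$ for $t\leq0$. It is bounded and continuous in $(t,v)$. By the strong Markov property,
\[
\sqrt\Lambda\,p^\Lambda_t(z,u)=\iint h_{t-s}(z,v)\sqrt\Lambda\,p^\Lambda_s(v,u)\,ds\,\sigma(dv)\to\sqrt2\,h_t(z,u).
\]
Outside $\B$, the left-hand side tends to $0$ in $dt\,dz$-measure by \eqref{eq:outside}. The $L^1$ limit follows from \eqref{eq:heat} and \eqref{eq:outside}. The semigroup property and dominated convergence also give
\[
\Lambda G^\Lambda(u,v)\to2\int_0^\infty\!\!\int_\B h_{t/2}(z,u)\,h_{t/2}(z,v)\,dz\,dt.
\]
To identify this limit, let $p^\B_t$ be the Dirichlet heat kernel of $\B$, whose inward normal derivative is $2h_t$. We have $P(x,v)=\iint p^\B_{t/2}(x,z)h_{t/2}(z,v)\,dz\,dt$. Divide by $1-|x|$ and let $x\to u$ radially. Comparison with a half-space gives $p^\B_t(x,z)\leq C(1-|x|)t^{-(n+1)/2}e^{-|x-z|^2/4t}$, so dominated convergence applies and the limit is $Q(u,v)$.
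\end{proof}

\section{Proofs of the main results}

\subsection{The configuration of contact points}\label{sec:law}

We first compute the occupation measure of the contact points, and then pass to time $\Theta$. Put $Z_t=(\W_t-c_t)/R_t$.

\begin{proposition}\label{prop:occupation}
Each $\nu_k$ is finite, and for measurable $F\geq0$,
\begin{multline*}
\int_0^\infty\E\big[F(R_t,U_t,Z_t);N_t=k+1\big]\,dt\\
=\frac2n\int_0^\infty r\,dr\int\nu_k(du)\int_\B P(z,u_k)F(r,u,z)\,dz.
\end{multline*}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:occupation}]
We may restrict $r$ to a compact interval $[r_1,r_2]\subset(0,\infty)$. Sample $\W$ on $[0,t]$ at the points of an independent Poisson process of rate $\Lambda$. Define $R^\Lambda_t$, $U^\Lambda_t$, $Z^\Lambda_t$ and $N^\Lambda_t$ from the circumball of the sample, with $R^\Lambda_t=0$ if there are fewer than two points. The sample is almost surely in general position. Thus sample points $x_0,\dots,x_k$ are its contact points exactly when $x_i=c+ru_i$ with $u\in\U_k$, and all other sample points lie in $c+r\B$.

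By Mecke's formula, choosing these points contributes a factor $\Lambda^{k+1}$, and the last condition amounts to killing at rate $\Lambda$ outside $c+r\B$. The Green function for this killing is $r^{2-n}G^{\Lambda'}\big(\frac{x-c}{r},\frac{x'-c}{r}\big)$, where $\Lambda'=\Lambda r^2$. We apply the Markov property at the $k+1$ chosen times and integrate out all durations. We then take as variables $y_i=x_i-x_{i-1}$, $z'=-c/r$ and $z=(\W_t-c)/r$. By \eqref{eq:nu}, the sampled version of the left-hand side equals
\begin{multline}\label{eq:sampled}
\int r\,dr\int\nu_k(du)\prod_{i=1}^k\frac{\Lambda'G^{\Lambda'}(u_{i-1},u_i)}{Q(u_{i-1},u_i)}\\
\times\int\sqrt{\Lambda'}\,G^{\Lambda'}(z',u_0)\,dz'\int\sqrt{\Lambda'}\,G^{\Lambda'}(z,u_k)F(r,u,z)\,dz.
\end{multline}

For $\Lambda\geq1$, independence over unit time intervals gives
\[
\P(R^\Lambda_t\leq r_2)\leq\P(R^1_1\leq r_2)^{\lfloor t\rfloor}.
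\]
So \eqref{eq:sampled} stays bounded when $F$ is bounded, and large values of $t$ are uniformly negligible. Lemma \ref{lem:killing} and Fatou's lemma show that $\nu_k$ is finite. By dominated convergence, the measure \eqref{eq:sampled} then converges in total variation to the claimed limit.

It remains to pass to the limit on the left. For fixed $t$, the sampled circumball converges in probability to the true one, so each sampled contact time is close to a true one. Each true contact time also has a sampled one nearby, because by Lemma \ref{lem:structure} no proper subset of the contact points has $c_t$ in its convex hull. Finally, convergence in total variation shows that the event that two sampled contact points are within $o(1)$ of each other has vanishing $dt\otimes\P$-measure. Hence the sampled variables converge in measure to the true ones. This proves the formula for bounded continuous $F$, which suffices.
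\end{proof}

When the path pushes its last contact point outward, the radius grows at a rate given by the weight of that point. This explains the factor $\mu_k$ in the next result.

\begin{proposition}\label{prop:inverse}
For $1\leq k\leq n$, we have $\P(N_\Theta=k+1)=\frac1n\int\mu_k\,d\nu_k$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:inverse}]
Let $\nu=\sum_k\nu_k$. For $u\in\U_k$, write $u_*=u_k$, $\mu_*=\mu_k$, and $m(u)=\sum_i\mu_i\delta_{u_i}$. For $\eps>0$, define the overshoot
\[
X_t=\max_{t\leq s\leq t+\eps}\big(|\W_s-c_t|^2-R_t^2\big)_+.
\]
When $X_t>0$, let $d_t$ be the distance from the point attaining this maximum to the last contact point at time $t$. Let $\mu'_t$ be the total weight, at time $t+\eps$, of the contact times in $(t,t+\eps]$. These are defined for almost every $t$ by Lemma \ref{lem:structure}. For every $\eta>0$ we have
\begin{equation}\label{eq:sandwich}
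\big(\mu_*(U_t)-\eta\big)X_t\mathbf{1}\{d_t^2\leq\eta X_t\}\leq R_{t+\eps}^2-R_t^2\leq\mu'_tX_t.
\end{equation}
Both inequalities come from \eqref{eq:variance}. For the first, move the last atom of the optimal measure at time $t$ to the maximizing point; the variance becomes $R_t^2+\mu_*X_t-\mu_*^2d_t^2$. For the second, bound the variance of the optimal measure at time $t+\eps$ by its second moment about $c_t$.

\smallskip
\noindent\textbf{Step 1}: the mean overshoot.
Fix a continuous $\phi\geq0$ with compact support in $(0,\infty)$ and integral $1$. We claim that if $g(u,z)$ is bounded, measurable, and continuous in $z$, then
\begin{equation}\label{eq:overshoot}
\lim_{\eps\to0}\frac1\eps\int_0^\infty\E\big[\phi(R_t^2)\,g(U_t,Z_t)\,X_t\big]\,dt=\frac1n\int g(u,u_*)\,\nu(du),
\end{equation}
and that inserting $\mathbf{1}\{d_t^2\leq\eta X_t\}$ does not change the limit.

By the Markov property, scaling, and Proposition \ref{prop:occupation}, it suffices to study the measure
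\[
\eps^{-1}X\,P(z,u_*)\,dz\,d\P_z,\qquad X=\max_{s\leq\eps}\big(|\W_s|^2-1\big)_+,
\]
where $\W$ starts at $z$ under $\P_z$. Write $z=u_*+\sqrt\eps\,\zeta$ and $\W_{\eps s}=z+\sqrt\eps\,\W'_s$. Put $x=-\langle\zeta,u_*\rangle$ and $M=\max_{s\leq1}\langle\W'_s,u_*\rangle$, so that $X/\sqrt\eps\to2(M-x)_+$. By rotational invariance and dominated convergence, the total mass of our measure is
\[
\frac1\eps\int_0^1\rho^{n-1}\E_{\rho u_*}[X]\,d\rho\to\int_0^\infty2\,\E[(M-x)_+]\,dx=\E[M^2]=1.
\]
In the variables $(\zeta,\W')$, its density converges pointwise to $4x(M-x)_+/(\omega_n|\zeta|^n)$ on $\{x>0\}$. This limit also has mass $1$, since $2x/(\omega_n|\zeta|^n)$ is the Poisson kernel of a half-space. Scheff\'e's lemma gives convergence in $L^1$. So, outside a set of arbitrarily small mass, the path stays within $O(\sqrt\eps)$ of $u_*$ while $X$ is at least of order $\sqrt\eps$. Both claims follow, as $\int2r\phi(r^2)\,dr=1$.

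\smallskip
\noindent\textbf{Step 2}: the time change.
Let $\psi(m,z)\geq0$ be a continuous function of a probability measure $m$ on $\Sp$ and a point $z\in\overline\B$. Write $\psi(u)=\psi(m(u),u_*)$ and $F_t=\phi(R_t^2)\psi(m(U_t),Z_t)$. For any process $Y\geq0$, extended by $0$ to negative times, Tonelli's theorem gives
\begin{equation}\label{eq:timechange}
\frac1\eps\int_0^\infty Y_t\,(R_{t+\eps}^2-R_t^2)\,dt=\int_0^\infty d\rho\;\frac1\eps\int_{T_\rho-\eps}^{T_\rho}Y_t\,dt,\qquad T_\rho:=\Theta^R_{\sqrt\rho}.
\end{equation}
Fix $\rho$, and view the optimal measures in \eqref{eq:variance} as measures on the time axis. As $t\to T_\rho$, every weak limit of them is optimal at time $T_\rho$. By Lemma \ref{lem:structure}, there is almost surely only one such measure. Therefore $F_t\to\phi(\rho)\psi(U_{T_\rho})$, and $\limsup\mu'_t\leq\mu_*(U_{T_\rho})$ as $\eps\to0$ with $t\in(T_\rho-\eps,T_\rho)$. Also, $U_{T_\rho}\stackrel{d}{=}U_\Theta$.

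Take $Y=F$ in \eqref{eq:timechange}. If $\phi$ vanishes beyond $b$, then only $\rho\leq R^2_{T_b+1}$ contributes when $\eps\leq1$, so dominated convergence applies. The first inequality in \eqref{eq:sandwich} and Step 1 give, after letting $\eta\to0$,
\[
\E[\psi(U_\Theta)]\geq\frac1n\int\psi\,\mu_*\,d\nu.
\]
Now take $Y=F/\mu'$, with $Y=0$ where $\mu'=0$. The second inequality in \eqref{eq:sandwich}, Fatou's lemma, and \eqref{eq:overshoot} give
\[
\E\left[\frac{\psi(U_\Theta)}{\mu_*(U_\Theta)}\right]\leq\frac1n\int\psi\,d\nu.
\]
As $\psi$ is arbitrary, these are inequalities between measures on the space of pairs $(m(u),u_*)$. Such a pair determines both $\mu_*$ and $k$. The two inequalities therefore show that the law of the pair at time $\Theta$ is the image of $\mu_*\nu/n$, and the proposition follows.
\end{proof}

\subsection{Removing a contact point}\label{sec:flow}

The two propositions leave us with integrals over $\U_k$, a manifold of dimension $nk-1$. We compute them with a flow that moves the center toward the last contact point. Run backward, it ends when that point has weight $0$, leaving an element of $\U_{k-1}$. The flow acts simply on the functions
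\[
g_x(u,v)=\Big(1-(1-x)\frac{1+\langle u,v\rangle}{2}\Big)^{-n/2},\qquad u,v\in\Sp,\ 0<x\leq1.
\]
The first lemma integrates out the point of weight $0$, and the second carries out the induction.

\begin{lemma}\label{lem:sphere}
Let $L\subset\R^n$ be a linear subspace of codimension $d$, and let $u_0,u\in L\cap\Sp$. For $0<s<1$,
\[
\int_\Sp Q(u,v)\dist(v,L)^2g_s(u_0,v)\,\sigma(dv)=\frac{d}{(1-s)^{n/2}}\int_s^1\frac{(1-t)^{n/2-1}}{\sqrt t}\,g_t(u_0,u)\,dt.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:sphere}]
Define the Gegenbauer polynomials by $(1-2r\theta+r^2)^{-n/2}=\sum_{j\geq0}r^jC_j(\theta)$. Let $e\perp L$ be a unit vector, and set
\[
Y(z)=\langle z,e\rangle\,|z|^j\,C_j\big(\langle z,u_0\rangle/|z|\big).
\]
This is the Taylor term of degree $j+1$ of the harmonic function $\langle z,e\rangle|z-u_0|^{-n}$, so it is harmonic. Since $\Delta\big((1-|z|^2)\partial_eY\big)=-(2n+4j)\partial_eY$, the polynomial
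\[
\langle z,e\rangle Y(z)+\frac{1-|z|^2}{n+2j}\,\partial_eY(z)
\]
is harmonic too. Its boundary values are $O(|v-u|^2)$. We may thus apply Poisson's formula at $z=(1-\eps)u$, divide by $\eps$, and let $\eps\to0$. The result is
\[
\int_\Sp Q(u,v)\langle v,e\rangle^2\,C_j(\langle u_0,v\rangle)\,\sigma(dv)=\frac{C_j(\langle u_0,u\rangle)}{j+n/2}.
\]
Sum this over an orthonormal basis of $L^\perp$. For $s=\big(\frac{1-r}{1+r}\big)^2$ with $0<r<1$, we have $g_s(u_0,v)=(1+r)^n\sum_jr^jC_j(\langle u_0,v\rangle)$. The integral in the lemma therefore equals
\[
d\,(1+r)^nr^{-n/2}\int_0^r\rho^{n/2}(1+\rho)^{-n}g_t(u_0,u)\,\frac{d\rho}{\rho},\qquad t=\Big(\frac{1-\rho}{1+\rho}\Big)^2.
\]
To finish, use $1-t=4\rho/(1+\rho)^2$ and $d\rho/\rho=-dt/(\sqrt t\,(1-t))$.
\end{proof}

\begin{lemma}\label{lem:flow}
For $1\leq k\leq n$ and $0<x\leq1$,
\begin{equation}\label{eq:representation}
f_k(x)=\frac12\,x^{(k-1)/2}\int g_x(u_0,u_k)\,\nu_k(du),\qquad\int\mu_k\,d\nu_k=\int_0^1f_k(t)\,dt.
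\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:flow}]
Both formulas are clear for $k=1$. Let $k\geq2$ and assume them for $k-1$. Consider the M\"obius flow
\[
\dot u_i=-u_k+\kappa_iu_i,\qquad\kappa_i:=\langle u_i,u_k\rangle,\quad0\leq i\leq k.
\]
It fixes $u_k$ and preserves $L=\spn\{u_0,\dots,u_k\}$. Along the flow,
\begin{equation}\label{eq:derivatives}
\big(\log|u_i-u_j|\big)^{\displaystyle\cdot}=\frac{\kappa_i+\kappa_j}{2},\quad
\big(\log\vol(u)\big)^{\displaystyle\cdot}=\sum_{i=0}^k\kappa_i,\quad
\dot\mu_i=\mathbf{1}_{\{i=k\}}-(1+\kappa_i)\mu_i.
\end{equation}
The first formula is a direct calculation. For the second, the derivative of $(1,u_i)\in\R\times L$ is $\kappa_i(1,u_i)-A(1,u_i)$, where the linear map $A(a,w)=(\langle w,u_k\rangle,au_k)$ has trace $0$. The third holds because it preserves $\sum_i\mu_i=1$ and $\sum_i\mu_iu_i=0$.

With respect to $\prod_i\sigma_L(du_i)$, the vector field has divergence $(k-1)\sum_{i<k}\kappa_i$. Put $\xi=(1+\kappa_0)/2$. By \eqref{eq:BP} and \eqref{eq:derivatives}, the divergence with respect to $\nu_k$ is
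\[
(k-1)\sum_{i<k}\kappa_i+(n-k+1)\sum_{i\leq k}\kappa_i-\frac n2\sum_{i=1}^k(\kappa_{i-1}+\kappa_i)=1-k+n\xi.
\]
All the intermediate points have cancelled, which is what makes the problem one-dimensional. We also have $\dot\xi=-2\xi(1-\xi)$. After time $\tau$, with $s=e^{-2\tau}$, it follows that $\xi$ has become $s\xi/(1-(1-s)\xi)$. The Jacobian of the flow with respect to $\nu_k$ is then
\begin{equation}\label{eq:jacobian}
J_\tau=s^{(k-1)/2}g_s(u_0,u_k),\quad\text{and}\quad J_\tau\,g_x(u_0(\tau),u_k)=s^{(k-1)/2}g_{sx}(u_0,u_k).
\end{equation}

Let $\Sigma$ be the set of tuples $(u',v)$ with $u'\in\U_{k-1}$ and $v\in\Sp\setminus\spn u'$. This is the part of the boundary of $\U_k$ where only $\mu_k$ vanishes. By \eqref{eq:derivatives}, the flow in either direction keeps $\vol(u)$ and $\mu_0,\dots,\mu_{k-1}$ positive, while $\dot\mu_k=1-2\mu_k$. On $\U_k$ we have $\mu_k=|\sum_{i<k}\mu_iu_i|<1-\mu_k$, so $\mu_k<1/2$. Hence the flow maps $\Sigma\times(0,\infty)$ diffeomorphically onto $\U_k$, with $\mu_k=(1-s)/2$.

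We next find the flux through $\Sigma$. Formula \eqref{eq:nu} extends $\nu_k$ smoothly across $\Sigma$. Keep $u'$ fixed, place the last point at $(1+\delta)v$, and let $h=\dist(v,\spn u')$. The center of the sphere through the $k+1$ points moves orthogonally to $\spn u'$ by $\delta/h+O(\delta^2)$, so $\mu_k=\delta/h^2+O(\delta^2)$. By \eqref{eq:nu}, the volume element of $\nu_k$ at $\delta=0$ is $\nu_{k-1}(du')\,Q(u'_{k-1},v)\,\sigma(dv)\,d\delta$. Since $\dot\mu_k=1$ on $\Sigma$, the flux is
\[
\nu_{k-1}(du')\,Q(u'_{k-1},v)\,h^2\,\sigma(dv).
\]

Let $b(s)$ be the integral of $g_s(u'_0,v)$ against the flux. Lemma \ref{lem:sphere} with $d=n-k+1$ and the induction hypothesis give
\[
b(s)=\frac{2(n-k+1)}{(1-s)^{n/2}}\int_s^1\frac{(1-t)^{n/2-1}}{t^{(k-1)/2}}\,f_{k-1}(t)\,dt.
\]
By Liouville's formula, $\nu_k$ is the image of the flux times $J_\tau\,d\tau$, and $|d\tau|=ds/2s$. So \eqref{eq:jacobian} and \eqref{eq:recursion} yield
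\[
\frac12x^{(k-1)/2}\int g_x(u_0,u_k)\,d\nu_k=\frac14\int_0^xs^{(k-3)/2}b(s)\,ds=f_k(x).
\]
In particular, $f_k$ is finite and $f_k(0)=0$. In the same way,
\[
\int\mu_k\,d\nu_k=\frac14\int_0^1(1-s)s^{(k-3)/2}b(s)\,ds=\int_0^1(1-s)f_k'(s)\,ds=\int_0^1f_k(s)\,ds.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
The first formula follows from Proposition \ref{prop:inverse} and Lemma \ref{lem:flow}. For the second, take $F=\mathbf{1}\{r\leq1\}$ in Proposition \ref{prop:occupation}. By scaling, the left-hand side is $\E[R_1^{-2};N_1=k+1]$. The right-hand side is $\nu_k(\U_k)/n^2$, which equals $2f_k(1)/n^2$ by \eqref{eq:representation}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:identity}]
Put $p_k=\int_0^1f_k$ and $p_0=0$. We claim that
\begin{equation}\label{eq:threeterm}
(n-2)f_k(1)-(n-k-1)p_k=(n-k+1)p_{k-1},\qquad1\leq k\leq n.
\end{equation}
This is clear for $k=1$. For $k\geq2$, the left-hand side is the integral of $f'_k(s)$ against $(k-1)(1-s)+(n-2)s$. Now
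\[
\frac{s^{(k-3)/2}}{2(1-s)^{n/2}}\big((k-1)(1-s)+(n-2)s\big)=\frac{d}{ds}\,\frac{s^{(k-1)/2}}{(1-s)^{n/2-1}},
\]
so \eqref{eq:threeterm} follows from \eqref{eq:recursion} and Tonelli's theorem. Summing over $k$ gives
\[
(n-2)\sum_{k=1}^nf_k(1)=\sum_{k=1}^n(2n-2k-1)p_k.
\]
By Theorem \ref{thm:exact}, this says that $\frac12n^2(n-2)\E[\Theta]=n\,(2n+1-2\E[N_\Theta])$.
\end{proof}

\subsection{High dimensions}\label{sec:high}

From now on, constants do not depend on $n$. Let $\mathcal{E}$ be a standard exponential variable. The recursion \eqref{eq:recursion} can be written as
\begin{equation}\label{eq:chain}
xf'_{k+1}(x)=\Big(1-\frac kn\Big)\E\big[(x/V)^{k/2}f_k(V)\big],\quad V=x+(1-x)\big(1-e^{-2\mathcal{E}/n}\big).
\end{equation}
We compare it with its limit on the scale $x\asymp1/n$. Define functions on $[0,\infty)$ by $\varphi_1\equiv1$ and
\begin{equation}\label{eq:limitchain}
x\varphi'_{k+1}(x)=\E\Big[\Big(\frac{x}{x+\mathcal{E}}\Big)^{k/2}\varphi_k(x+\mathcal{E})\Big],\qquad\varphi_{k+1}(0)=0.
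\end{equation}
The first lemma makes the comparison, and the second solves the limit recursion.

\begin{lemma}\label{lem:comparison}
For $1\leq k\leq n$ and $0\leq x\leq1$,
\[
\Big(1-\frac{k^2}{n}\Big)\varphi_k(nx/2)\leq f_k(x)\leq\frac{(\log n+C)^{k-1}}{(k-1)!}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:comparison}]
By \eqref{eq:representation}, the function $x^{-(k-1)/2}f_k(x)$ is nonincreasing. So \eqref{eq:chain} gives $f'_{k+1}\leq f_kf'_2$, and $f_k\leq f_2^{k-1}/(k-1)!$ by induction. Since $V\geq x$ and $1/V\leq1+n/(2\mathcal{E})$, we have $xf'_2(x)\leq\min\{1,C\sqrt{nx}\}$. Thus $f_2(1)\leq\log n+C$, which proves the upper bound.

For the lower bound, note that
\[
x^{-k/2}\varphi_{k+1}(x)=\int_0^1s^{k/2-1}\,\E\big[(xs+\mathcal{E})^{-k/2}\varphi_k(xs+\mathcal{E})\big]\,ds.
\]
By induction, $x^{-(k-1)/2}\varphi_k(x)$ is bounded and nonincreasing. As $nV/2\leq nx/2+\mathcal{E}$, another induction using \eqref{eq:chain} and \eqref{eq:limitchain} gives
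\[
f_k(x)\geq\varphi_k(nx/2)\prod_{j<k}(1-j/n).
\]
The product is at least $1-k^2/n$.
\end{proof}

\begin{lemma}\label{lem:limit}
As $x\to\infty$, uniformly over complex $z$ with $|z|=1$,
\begin{align*}
\sum_{k\geq1}z^{k-1}\varphi_k(x)&=\frac{(4x)^z}{\Gamma(z+1)}+O(\log x),\\
\sum_{k\geq1}z^{k-1}\frac1x\int_0^x\varphi_k(t)\,dt&=\frac{(4x)^z}{\Gamma(z+2)}+O(\log x).
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
The previous proof shows that $\varphi_k$ grows at most polynomially. So we can define $M_k(\lambda)=\lambda\int_0^\infty e^{-\lambda x}\varphi_k(x)\,dx$ for $\operatorname{Re}\lambda>0$, and $M_1=1$. Differentiating \eqref{eq:limitchain} gives $(x\varphi'_{k+1})'=(k/2+x)\varphi'_{k+1}-\varphi_k$. Taking Laplace transforms, we get
\[
(1-\lambda)M'_{k+1}-\frac k2M_{k+1}=-\frac{M_k}{\lambda}.
\]
For $0<\lambda<1$, put $q=\sqrt{1-\lambda}$ and $\theta=\log\frac{1+q}{1-q}$. The equation becomes $\frac{d}{d\theta}(q^kM_{k+1})=q^{k-1}M_k$, and $q^kM_{k+1}$ vanishes at $\theta=0$. Therefore
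\[
M_{k+1}(\lambda)=\frac{\ell(\lambda)^k}{k!},\qquad\ell(\lambda)=\frac1q\log\frac{(1+q)^2}{\lambda}=\int_0^1\frac{2\,dy}{1-y^2+\lambda y^2}.
\]
It follows that $\sum_kz^{k-1}\varphi_k$ and its primitive have Laplace transforms $\lambda^{-j}e^{z\ell(\lambda)}$, with $j=1$ and $j=2$ respectively.

The function $\ell$ is analytic off $(-\infty,0]$. In the sector $|\arg\lambda|\leq3\pi/4$, it is bounded for $|\lambda|\geq1/2$, and
\[
\ell(\lambda)=\log(4/\lambda)+O\big(|\lambda|\log(1/|\lambda|)\big)\quad\text{for }|\lambda|\leq1/2.
\]
We can thus invert both transforms along the contour formed by the rays $\arg\lambda=\pm3\pi/4$ and an arc of radius $1/x$. For $|\lambda|\leq1/2$ on this contour, $e^{z\ell(\lambda)}-(4/\lambda)^z=O(\log x)$, and the rest of the contour contributes an exponentially small amount. So replacing $e^{z\ell(\lambda)}$ by $(4/\lambda)^z$ costs $O(x^{j-1}\log x)$. Hankel's formula evaluates the resulting integral as $4^zx^{z+j-1}/\Gamma(z+j)$.
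\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:cycles} and \ref{thm:expansions}]
Let $\alpha_k$ and $\beta_k$ be the probabilities that $\sum_{j=2}^{2n}I_j$ and $\sum_{j=3}^{2n}I_j$, respectively, equal $k-1$. Since $\E[z^{I_j}]=(z+j-1)/j$, Stirling's formula gives, uniformly for $|z|=1$,
\[
\sum_kz^{k-1}\alpha_k=\frac{(2n)^z}{2n\,\Gamma(z+1)}+O\Big(\frac1n\Big),\qquad
\sum_kz^{k-1}\beta_k=\frac{(2n)^z}{n\,\Gamma(z+2)}+O\Big(\frac1n\Big).
\]
Compare Fourier coefficients with those in Lemma \ref{lem:limit} at $x=n/2$. Uniformly in $k$,
\[
\alpha_k=\frac{\varphi_k(n/2)}{2n}+O\Big(\frac{\log n}{n}\Big),\qquad
\beta_k=\frac1n\int_0^1\varphi_k(nx/2)\,dx+O\Big(\frac{\log n}{n}\Big).
\]
Set $f_k=0$ for $k>n$. Each of $\alpha_k$, $\beta_k$ and $f_k$ is at most $(\log n+C)^{k-1}/(k-1)!$. The indices $k>10\log n$ therefore contribute $O(n^{-5})$ to their sums, even with an extra factor $k$. Using the lower bound of Lemma \ref{lem:comparison} for the other indices, we obtain
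\begin{equation}\label{eq:positiveparts}
\sum_k\Big(\alpha_k-\frac{f_k(1)}{2n}\Big)_++\sum_k\Big(\beta_k-\frac1n\int_0^1f_k\Big)_+=O\Big(\frac{\log^2n}{n}\Big).
\end{equation}

\smallskip
\noindent\textbf{Step 1}: time $\Theta$.
By Theorem \ref{thm:exact}, the second sum in \eqref{eq:positiveparts} is the total variation distance for $N_\Theta$ in Theorem \ref{thm:cycles}. In view of the tail bound, it also follows that
\[
\E[N_\Theta]=2+\sum_{j=3}^{2n}\frac1j+O\Big(\frac{\log^3n}{n}\Big)=\log(2n)+\gamma+\frac12+O\Big(\frac{\log^3n}{n}\Big).
\]
Inserting this into Theorem \ref{thm:identity} proves the expansion of $\E[\Theta]$.

\smallskip
\noindent\textbf{Step 2}: time $1$.
Let $\chi=|\W_1|$, so that $\chi\leq2R_1$ and $\E[\chi^{-2}]=1/(n-2)$. Theorem \ref{thm:identity} and Step 1 give
\begin{equation}\label{eq:gap}
\E\Big[\frac1{\chi^2}-\frac{1}{4R_1^2}\Big]=\frac{\E[N_\Theta]-\frac12}{n(n-2)}=\frac{\log(2n)+\gamma+o(1)}{n^2}.
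\end{equation}
The integrand is nonnegative, and $n/\chi^2$ has variance $O(1/n)$. Hence
\begin{equation}\label{eq:weight}
\E\,\Big|1-\frac{n}{4R_1^2}\Big|=O(n^{-1/2}).
\end{equation}
By Theorem \ref{thm:exact}, this bounds $\sum_k|\P(N_1=k+1)-f_k(1)/(2n)|$. Together with \eqref{eq:positiveparts}, it proves the total variation estimate for $N_1$.

It follows from \eqref{eq:weight} that the median of $2R_1$ is $\sqrt n+O(1)$. Both $R_1$ and $\chi$ are $1$-Lipschitz functions of the path for the uniform norm, and hence for the Cameron--Martin norm. By Gaussian concentration, $2R_1$ and $\chi$ are within $n^{1/4}$ of $\sqrt n$, except on an event of probability $O(e^{-c\sqrt n})$. By the Cauchy--Schwarz inequality, this event contributes $O(e^{-c'\sqrt n})$ to the means of $R_1$, $R_1^{-2}$ and $\chi^{-2}$. So Theorem \ref{thm:exact} gives, uniformly in $k$,
\[
\P(N_1=k+1)=\big(1+O(n^{-1/4})\big)\frac{f_k(1)}{2n}+O(e^{-c'\sqrt n}).
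\]
The case $k=1$ shows that $\P(D_1=2R_1)\sim1/(2n)$. The same formula shows that values above $10\log n+1$ contribute $o(1)$ to $\E[N_1]$. The total variation estimate then yields $\E[N_1]=\log(2n)+\gamma+1+o(1)$.

Finally, outside the exceptional event,
\[
\frac1{\chi^2}-\frac1{4R_1^2}=\frac{2+O(n^{-1/4})}{n^{3/2}}\,(2R_1-\chi).
\]
Thus \eqref{eq:gap} implies that $\E[2R_1-\chi]=(\log(2n)+\gamma+o(1))/(2\sqrt n)$. Since $\E[\chi]=\sqrt n-1/(4\sqrt n)+O(n^{-3/2})$, the expansion of $\E[R_1]$ follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CPS} W. Cygan, H. Panzo, and S. \v{S}ebek, \emph{Bounds on the size of the convex hull of planar Brownian motion and related inverse processes}, arXiv preprint.

\bibitem{Daniels} H. E. Daniels, \emph{The covering circle of a sample from a circular normal distribution}, Biometrika \textbf{39} (1952), 137--143.

\bibitem{ENR} H. Edelsbrunner, A. Nikitenko, and M. Reitzner, \emph{Expected sizes of Poisson--Delaunay mosaics and their discrete Morse functions}, Adv. in Appl. Probab. \textbf{49} (2017), 745--767.

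\bibitem{Eldan} R. Eldan, \emph{Volumetric properties of the convex hull of an $n$-dimensional Brownian motion}, Electron. J. Probab. \textbf{19} (2014), no. 45.

\bibitem{Henze} N. Henze, \emph{Joint extreme-value asymptotics for the radius and centre of smallest enclosing balls}, arXiv:2611.23402 (2026).

\bibitem{HK} N. Henze and M. Klatt, \emph{Extreme-value asymptotics for smallest enclosing balls of spherically symmetric samples}, arXiv:2611.09726 (2026).

\bibitem{Kabluchko} Z. Kabluchko, \emph{Brownian convex hulls in arbitrary dimension: absorption and intersection probabilities}, arXiv:2611.00381 (2026).

\bibitem{KZ} Z. Kabluchko and D. Zaporozhets, \emph{Intrinsic volumes of Sobolev balls with applications to Brownian convex hulls}, Trans. Amer. Math. Soc. \textbf{368} (2016), 8873--8899.

\bibitem{KPS} D. Kramer-Bang, H. Panzo, and S. \v{S}ebek, \emph{Improved bounds on the inradius and inverse inradius process of the convex hull of planar Brownian motion}, arXiv:2607.26944 (2026).

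\bibitem{MX} J. McRedmond and C. Xu, \emph{On the expected diameter of planar Brownian motion}, Statist. Probab. Lett. \textbf{130} (2017), 1--4.

\bibitem{PS} H. Panzo and E. Socher, \emph{Bounds on some geometric functionals of high dimensional Brownian convex hulls and their inverse processes}, arXiv preprint (July 2024).

\bibitem{SW} R. Schneider and W. Weil, \emph{Stochastic and integral geometry}, Springer, Berlin, 2008.

\bibitem{SA} E. Sparre Andersen, \emph{On the fluctuations of sums of random variables II}, Math. Scand. \textbf{2} (1954), 195--223.

\end{thebibliography}

\end{document}
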